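\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}

\title{The other law of the iterated logarithm for long-range dependent empirical processes with known or estimated mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a long-range dependent linear process with coefficients of order $k^{-\beta}$, estimating the mean reduces the order in probability of the Kolmogorov--Smirnov distance. We ask how small this distance becomes along a single sample path, and answer the question for every $\beta\in(1/2,1)$. If $\beta>3/4$, Mogul'skii's law holds with the i.i.d.\ norming and the i.i.d.\ constant $\pi/\sqrt8$, although the distance is typically larger by a power of $n$. At $\beta=3/4$ the constant is $\pi/\sqrt6$. For $\beta<3/4$ the law fails, and we find the exact powers of $n$ and $\log n$ that replace it. Estimating the mean moves the threshold to $\beta=2/3$, where the constant is $\pi\sqrt{3/20}$.
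\end{abstract}

\noindent{\bf Short title:} Lower limits of LRD empirical processes

\section{Introduction and statement of results}

We work with the long-range dependent (LRD) moving average
\[
X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0=1,\qquad
c_k=c_*k^{-\beta}\bigl(1+O(k^{-\kappa_0})\bigr),
\]
where $\beta\in(1/2,1)$, $c_*\ne0$ and $\kappa_0>0$. Throughout, the $\epsilon_i$, $i\in\Z$, are i.i.d.\ with mean zero, variance one, finite moments of all orders and a density of bounded variation. Write $F$ and $f$ for the distribution function and the density of $X_0$. The observations are $Y_i=\sigma X_i+\mu$, with $\sigma>0$ known, and $H_n$ is the empirical distribution function of $Y_1,\dots,Y_n$. Its Kolmogorov--Smirnov distance from a member of the location family is
\[
\Delta_n(\theta)=\sup_{x\in\R}\Bigl|H_n(x)-F\Bigl(\frac{x-\theta}{\sigma}\Bigr)\Bigr|.
\]

The behaviour of $\Delta_n$ in distribution is well understood. By the reduction principle of Dehling and Taqqu \cite{DT89}, Ho and Hsing \cite{HH} and Wu \cite{Wu}, $\Delta_n(\mu)$ has exact order $n^{1/2-\beta}$ in probability. Kulik \cite{Kulik} showed that the leading term disappears when $\mu$ is replaced by the sample mean or an $M$-estimator $\hat\theta_n$. The order of $\Delta_n(\hat\theta_n)$ is $n^{1-2\beta}$ for $\beta<3/4$ and $n^{-1/2}$ for $\beta>3/4$, and the limit law depends on the estimator. See \cite{BG,KS} for related cancellations.

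Along a sample path, however, the sample mean keeps crossing $\mu$, and at those moments the two statistics practically coincide. The cancellation found in \cite{Kulik} therefore also occurs, from time to time, when nothing is estimated. The term that survives the cancellation changes sign as well. This raises the question studied here: \emph{how small do $\Delta_n(\mu)$ and $\Delta_n(\hat\theta_n)$ become infinitely often, and does estimation still help?}

For i.i.d.\ data the answer is Mogul'skii's \cite{Mog} version of Chung's ``other'' law of the iterated logarithm,
\begin{equation}\label{mog}
\liminf_{n\to\infty}\sqrt{n\log\log n}\,\Delta_n(\mu)=\frac{\pi}{\sqrt8}\qquad\mbox{a.s.}
\end{equation}
Under long-range dependence, the almost sure results that we know of concern upper limits and approximation rates; see \cite{DT88,HH,CK} and, for weighted sums, \cite{Mol1}. They do not determine lower limits. In particular, the remainder bounds in \cite{HH,Wu,CK} exceed the scale in (\ref{mog}). We show that (\ref{mog}) survives, constant included, well into the LRD range, and we determine where and how it breaks down.

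In what follows, $\hat\theta_n$ is either the sample mean or an $M$-estimator $M_n$, that is, a point at which $\theta\mapsto\sum_{i\le n}\psi(Y_i-\theta)$ changes sign. Here $\psi$ is bounded and nondecreasing, and $\theta\mapsto\E\psi(Y_1-\theta)$ vanishes at $\mu$ with a nonzero derivative. We begin with strong memory. Put
\[
\gamma_1=\frac{4-4\beta}{5-6\beta}\quad(\beta<3/4),\qquad
\gamma_2=\frac{5-6\beta}{7-10\beta}\quad(\beta<2/3).
\]

\begin{thm}\label{small}
The following statements hold almost surely.
\begin{itemize}
\item If $\beta<3/4$, then
\[
\liminf_{n\to\infty}n^{2\beta-1}(\log n)^{\gamma}\Delta_n(\mu)=
\begin{cases}0,&\gamma<\gamma_1,\\ \infty,&\gamma>\gamma_1.\end{cases}
\]
\item If $\beta<2/3$, then
\[
\liminf_{n\to\infty}n^{3\beta-3/2}(\log n)^{\gamma}\Delta_n(\hat\theta_n)=
\begin{cases}0,&\gamma<\gamma_2,\\ \infty,&\gamma>\gamma_2.\end{cases}
\]
\end{itemize}
\end{thm}

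For all remaining values of $\beta$ the norming is that of (\ref{mog}).

\begin{thm}\label{big}
Almost surely,
\begin{align*}
\liminf_{n\to\infty}\sqrt{n\log\log n}\,\Delta_n(\mu)&=
\begin{cases}\pi/\sqrt8,&\beta>3/4,\\ \pi/\sqrt6,&\beta=3/4,\end{cases}\\
\liminf_{n\to\infty}\sqrt{n\log\log n}\,\Delta_n(\hat\theta_n)&=
\begin{cases}\pi/\sqrt8,&\beta>2/3,\\ \pi\sqrt{3/20},&\beta=2/3.\end{cases}
\end{align*}
\end{thm}

The lower bounds are proved for $\inf_\theta\Delta_n(\theta)$. Hence both theorems remain true with this minimum distance in place of $\Delta_n(\hat\theta_n)$, and no estimator improves on the sample mean. Unlike the weak limits in \cite{Kulik}, the results do not depend on $\psi$ or on the law of the innovations. Estimation lowers the pathwise minimum exactly when $\beta\le3/4$.

\begin{ex}{\rm
For a FARIMA$(0,d,0)$ sequence we have $\beta=1-d$. Thus (\ref{mog}) holds if and only if $d<1/4$. With the sample mean in place of $\mu$, it holds if and only if $d<1/3$. For $d=0.3$, the typical orders of $\Delta_n(\mu)$ and $\Delta_n(\bar Y_n)$ are $n^{-0.2}$ and $n^{-0.4}$. Their smallest orders are $n^{-0.4}(\log n)^{-3/2+o(1)}$ and $(n\log\log n)^{-1/2}$.}
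\end{ex}

The theorems also tell us whether a test that uses i.i.d.\ critical values can be passed by waiting for a favourable sample size.

\begin{cor}
Let $z>0$. Almost surely, $\sqrt n\Delta_n(\mu)\le z$ for infinitely many $n$ if $\beta\ge3/4$, and for finitely many $n$ otherwise. The same holds for $\Delta_n(\hat\theta_n)$ with $2/3$ in place of $3/4$.
\end{cor}

The mechanism is as follows. The Ho--Hsing expansion writes the empirical process as a combination of $f,f',\dots$ with scalar random coefficients, plus a remainder of order $n^{-1/2}$. The remainder has the small ball constant of a Brownian bridge. The first surviving coefficient is recurrent, but the first two together are transient, and Theorem \ref{small} gives their rate of escape, in the spirit of Dvoretzky and Erd\H{o}s \cite{DE}. At the threshold the second coefficient is too large only by a factor $\sqrt{\log n}$. Removing this factor at a zero of the first coefficient has probability about $(\log n)^{-\chi}$, with $\chi=1/4$ for known and $\chi=1/6$ for estimated mean. The constant then becomes $\pi/\sqrt{8(1-\chi)}$.

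The projection estimates below follow the method of \cite{HH,Wu}, and blockwise coupling is a classical device \cite{BP}. That smoother Gaussian perturbations preserve small ball constants is an idea of Li \cite{Li}. Densities for Hermite processes of a given order are studied in \cite{Mol2}; we need two different orders jointly, and give a direct argument. Compared with \cite{Kulik}, we assume less smoothness, but more moments and no slowly varying factor. The boundary exponents $\gamma=\gamma_1,\gamma_2$ are not treated.

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|$ for the supremum norm on $\R$, $\|\cdot\|_q$ for the $L^q(\Prob)$ norm, and $C_0$ for the continuous functions vanishing at infinity. Moment bounds are asserted for every $q\ge2$, with constants depending on $q$.

\section{Proofs}

We may take $\mu=0$ and $\sigma=1$. Let
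\[
D=2\beta-1,\qquad p=\lfloor1/D\rfloor,\qquad \alpha_r=1-rD/2.
\]
Put $U_{i,0}=1$ and
\begin{gather*}
U_{i,r}=\sum_{0\le j_1<\dots<j_r}\prod_{s=1}^rc_{j_s}\epsilon_{i-j_s},\qquad Y_{n,r}=\sum_{i=1}^nU_{i,r},\\
G_i(x)=1_{\{X_i\le x\}}-\sum_{r=0}^p(-1)^rF^{(r)}(x)U_{i,r},\qquad S_n=\sum_{i=1}^nG_i .
\end{gather*}
Let $\cF_j=\sigma(\epsilon_i,i\le j)$ and $P_j=\E(\cdot|\cF_j)-\E(\cdot|\cF_{j-1})$.

The characteristic function $\varphi$ of $\epsilon_0$ is $O(1/|\omega|)$. Hence that of $X_0$ decays faster than any power. Its derivatives are bounded, so by interpolation they decay in the same way. Thus $f$ is a Schwartz function, and $F',F'',\dots$ are linearly independent.

We use Burkholder's inequality $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2$ for martingale differences in a Hilbert space. By induction, it shows that all $L^q$ norms of a multilinear form of fixed degree in the $\epsilon_j$ are comparable. Since $|\Cov(U_{0,r},U_{h,r})|\le C(1+|h|)^{-rD}$, dyadic chaining with a large $q$ gives
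\begin{equation}\label{Ymom}
\Bigl\|\max_{k\le n}|Y_{k,r}|\Bigr\|_q\le
\begin{cases}Cn^{\alpha_r},&rD<1,\\ C\sqrt{n\log n},&rD=1.\end{cases}
\end{equation}

\subsection{The remainder in the reduction principle}

Let $F_\epsilon$ be the distribution function of $\epsilon_0$. Write $G_i=d_i+G_i^*$, where
\[
d_i(x)=1_{\{X_i\le x\}}-F_\epsilon(x-X_i+\epsilon_i)
\]
are martingale differences. Let $\cH_\kappa\subset C_0$ be the Hilbert space with norm $|u|_\kappa^2=\int\{u'(x)^2+(1+|x|)^\kappa u(x)^2\}\,dx$.

\begin{lem}\label{red}
For some $\kappa\in(0,1/2)$ we have $\bigl\|\,|P_0G_k^*|_\kappa\bigr\|_q\le C(1+k)^{-1-\kappa}$, $k\ge0$. Put $\zeta_j=d_j+\sum_{i\ge j}P_jG_i^*$. Then:
\begin{itemize}
\item[(a)] $\bigl\|\,|\sum_{i=1}^nG_i^*|_\kappa\bigr\|_q\le C\sqrt n$ and $\bigl\|\,|S_n-\sum_{j=1}^n\zeta_j|_\kappa\bigr\|_q\le Cn^{1/2-\kappa}$;
\item[(b)] $\bigl\|\max_{k\le n}\|S_k\|\bigr\|_q\le C\sqrt n\log n$;
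\item[(c)] $\sup_x\|\zeta_0(x)-\E(\zeta_0(x)|\epsilon_{-m},\dots,\epsilon_0)\|_2\le Cm^{-c}$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $\omega\in\R$ and put $\varphi_j=\varphi(c_j\omega)$. Let $X^{[k]}$ and $U_r^{[k]}$ be $X_0$ and $U_{0,r}$ with all lags restricted to $j\ge k$. For $s\ge-1$ set
\[
R_{k,s}=e^{{\rm i}\omega X^{[k]}}-\Bigl(\prod_{j\ge k}\varphi_j\Bigr)\sum_{r=0}^s({\rm i}\omega)^rU_r^{[k]} .
\]
Then $|R_{k,-1}|=1$. For $s\ge0$ and $l\ge k$ we have $\E R_{k,s}=0$ and $P_{-l}R_{k,s}=(\prod_{k\le j<l}\varphi_j)A_{l,s}$, where
\[
A_{l,s}=\bigl(e^{{\rm i}\omega c_l\epsilon_{-l}}-\varphi_l-{\rm i}\omega c_l\epsilon_{-l}\varphi_l\bigr)e^{{\rm i}\omega X^{[l+1]}}
+{\rm i}\omega c_l\epsilon_{-l}\varphi_lR_{l+1,s-1}.
\]
Hence $\|A_{l,s}\|_q\le C(\omega^2c_l^2+|\omega c_l|\,\|R_{l+1,s-1}\|_q)$ and $\|R_{k,s}\|_q^2\le C\sum_{l\ge k}\|A_{l,s}\|_q^2$. Induction on $s$ yields
\[
\|A_{l,s}\|_q\le C|\omega|(1+|\omega|)^{s+1}\bigl(l^{-2\beta}+l^{-\beta-sD/2}\bigr),\qquad l\ge1 .
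\]
For $k\ge1$, the Fourier--Stieltjes transform of $P_{-k}G_0^*$ is $P_{-k}R_{0,p}$. Uniformly in large $k$, $\prod_{j<k}|\varphi_j|\le C(1+|\omega|)^{-p-3}$. Moreover, $\beta+pD/2>1$ because $(p+1)D>1$. The Plancherel identity and Minkowski's inequality now give $\|\,|P_{-k}G_0^*|_0\|_q\le Ck^{-1-c}$ for large $k$.

On the other hand, $|G_0^*|_1$ has all moments, because $F_\epsilon'\in L^2$, $f$ is a Schwartz function and $\epsilon_0$ has all moments. So $\|\,|P_{-k}G_0^*|_1\|_q\le C$ for all $k$. Since $|u|_\kappa\le C|u|_0^{1-\kappa}|u|_1^\kappa$, the first assertion follows for small $\kappa$.

Part (a) follows from Burkholder's inequality. Indeed, the projection $P_j(S_n-\sum_{i=1}^n\zeta_i)$ has norm at most $C(n-j+1)^{-\kappa}$ for $1\le j\le n$, and at most $C\min\{(1+|j|)^{-\kappa},n(1+|j|)^{-1-\kappa}\}$ for $j\le0$.

For (b), apply Azuma's inequality to $\sum_{i\le n}d_i(x)$ at the points of $n^{-1}\Z\cap[-n,n]$. By monotonicity, the boundedness of $F_\epsilon'$ and the moment assumption, the other values of $x$ add $O(1)$ in $L^q$. Then use (a) and chaining.

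For (c), replace $\epsilon_j$, $j<-m$, by independent copies. This changes $X_i$ and $U_{i,r}$, $i\ge0$, by $O(m^{-D/2})$ in $L^2$. As $F_\epsilon'$ is bounded, it changes $G_i(x)$ by $O(m^{-D/4})$. Since $\zeta_0=\sum_{i\ge0}P_0G_i$, the quantity in (c) is at most $C\sum_{i\ge0}\min\{m^{-D/4},(1+i)^{-1-\kappa}\}$.
\end{proof}

We have $\zeta_0=1_{\{X_0\le\cdot\}}-F+R_0$, where $R_0$ is a square integrable element of $\cH_\kappa$. The centered Gaussian process with the covariance of $\zeta_0$ therefore has the form
\begin{equation}\label{Wdec}
W_*=\mathbb B\circ F+R .
\end{equation}
Here $\mathbb B$ is a Brownian bridge and $R$ is a Gaussian element of $\cH_\kappa$. They are jointly Gaussian, but not independent.

We recall two facts about a centered Gaussian vector and a closed symmetric convex set $A$; see \cite{LS}. By Anderson's inequality, the probability of $A$ does not increase if the vector is translated or its covariance is increased. By the Khatri--\v{S}id\'ak inequality, $A$ is nonnegatively correlated with every symmetric slab.

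\begin{lem}\label{ball}
Uniformly over linear subspaces $\mathcal E\subset C_0$ of bounded dimension, including $\mathcal E=\{0\}$,
\[
\lim_{z\downarrow0}z^2\log\Prob(\dist(W_*,\mathcal E)\le z)=-\pi^2/8 .
\]
\end{lem}

\begin{proof}
Expand $R$ into its linear interpolation at the integers and the hat functions of height one on dyadic intervals of length $2^{-l}$, $l\ge0$, with coefficients $R_{lj}$. The variables $R(j)$ and $2^{l/2}R_{lj}$ have standard deviations $s_i$ with $\sum s_i^2\le C\E|R|_0^2<\infty$. If all of them are bounded by $z$, then $\|R\|\le Cz$. The Khatri--\v{S}id\'ak inequality gives
\[
-\log\Prob(\|R\|\le Cz)\le\sum_i\phi(s_i/z),\qquad \phi(x)=-\log\Prob(|N(0,1)|\le1/x).
\]
The ratio $\phi(x)/x^2$ is bounded and vanishes at infinity, so the sum is $o(z^{-2})$.

For $\eta>0$ we have $\Cov W_*\le(1+\eta)\Cov(\mathbb B\circ F)+(1+1/\eta)\Cov R$, and the same holds with $W_*$ and $\mathbb B\circ F$ interchanged. The right side is the covariance of an independent sum. By Anderson's inequality and the estimate for $R$, letting $\eta\downarrow0$, the process $W_*$ has the small ball constant of $\mathbb B$. This constant is $\pi^2/8$ by Kolmogorov's formula.

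For general $\mathcal E$ only the upper bound remains. The event $\|W_*\|>z^{-2}$ has probability $O(\exp(-cz^{-4}))$. The ball of radius $2z^{-2}$ in $\mathcal E$ has an $\eta z$-net whose size is polynomial in $1/z$. Apply Anderson's inequality to the balls of radius $(1+\eta)z$ around the points of this net.
\end{proof}

\subsection{A joint Gaussian approximation}

For a two-sided Brownian motion $B$ and $rD<1$, define the Hermite processes
\[
Z_r(t)=\frac1{r!}I_r\Bigl(\int_0^tk_s^{\otimes r}\,ds\Bigr),\qquad k_s(u)=c_*(s-u)_+^{-\beta},
\]
where $I_r$ is the multiple Wiener--It\^o integral with respect to $B$. They are continuous, jointly self-similar with indices $\alpha_r$, and have jointly stationary increments. Put $Z_0(t)=t$.

From now on $N$ is a large power of two and $L=\log N$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(L^{-2})$. This bound is summable over such $N$. By Markov's inequality:
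\begin{itemize}
\item[$(*)$] if $L^C$ random variables are uniformly bounded in each $L^q$, then for every fixed $\eta>0$ they are w.h.p.\ all bounded by $L^\eta$.
\end{itemize}
Fix $\eta\in(0,1/8)$. Choose negative powers of two $\delta$ and $w$ with $L^{-6}/2<\delta\le L^{-6}$ and $w\asymp L^{2\eta-1}$. Let $\T=\delta\Z\cap[1,2]$.

\begin{prop}\label{coup}
For each $N$ one can construct independent standard Brownian motions $B,B'$, a $C_0$-valued Brownian motion $W^\circ$ independent of them, and nonrandom $a,b\in C_0$ with $\|a\|+\|b\|\le C$, with the following properties. The process $W=W^\circ+aB+bB'$ has $W(1)$ distributed as $W_*$, and w.h.p., for all $t\in\T$,
\begin{align}
\|N^{-1/2}S_{Nt}-W(t)\|&\le C/L,\label{cS}\\
|N^{-\alpha_r}Y_{Nt,r}-Z_r(t)|&\le L^{-10}\qquad(rD<1).\label{cY}
\end{align}
If $pD<1$, then $b=0$. If $pD=1$, there are a number $\ell\asymp L$ and a process $Q$ such that w.h.p., for all $t\in\T$,
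\begin{equation}\label{cQ}
|N^{-1/2}Y_{Nt,p}-\sqrt\ell B'(t)-Q(t)|\le CL^{-1/4},\qquad |Q(t)|\le CL^\eta ,
\end{equation}
and $B'(w)$ is independent of $\bigl(B,W^\circ,Q,(B'(t)-B'(w))_{t\ge w}\bigr)$.

All these processes are functions of the $\epsilon_j$ with $NL^{-C}\le|j|\le NL^C$ and of auxiliary variables that are independent for different $N$.
\end{prop}

\begin{proof}
We choose powers of two $T$, $K=N/M$, $M/M'$ and $M'/m$, in this order. Each is of the order of a fixed power of $L$, sufficiently large in terms of the preceding ones.

\emph{Step 1: construction.} Suppose $pD=1$, so that $p\ge2$. Let $\tilde U_i$ be $U_{i,p}$ with all lags restricted to $j\le m$. Put $\zeta_j'=\ell^{-1/2}\sum_{i\ge j}P_j\tilde U_i$, where $\ell=\sum_h\Cov(\tilde U_0,\tilde U_h)$. Then $\E\zeta_j'^2=1$ and $\E\epsilon_j\zeta_j'=0$. For $1\le h\le m$,
\[
\Cov(\tilde U_0,\tilde U_h)=\frac1{p!}\Bigl(\sum_{k=0}^{m-h}c_kc_{k+h}\Bigr)^p+O(h^{-2\beta}).
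\]
The inner sum is $O(h^{-D})$, and it is at least $ch^{-D}$ for $C\le h\le m/3$. Thus $\ell\asymp L$. If $pD<1$, omit $\zeta_j'$ below and let $B'$ be independent of everything else.

Let $\mathcal X=T^{-1}\Z\cap[-T,T]$. The vectors $\xi_j=(\epsilon_j,\zeta_j',(\zeta_j(x))_{x\in\mathcal X})$ are stationary martingale differences of dimension $d\le CT^2$, with coordinates bounded in each $L^q$. Divide a block $I=(iM,(i+1)M]$ into sub-blocks of length $M'$. In $M^{-1/2}\sum_{j\in I}\xi_j$, replace $\xi_j$ by $\E(\xi_j|\epsilon_{j-m},\dots,\epsilon_j)$ and delete the first $m$ terms of each sub-block. By Lemma \ref{red}(c), the $L^2$ error is at most $Cd(m^{-c}+\sqrt{m/M'})$. The sub-block sums are now independent and depend only on the innovations in $I$. Their third absolute moments add up to at most $Cd^{3/2}\sqrt{M'/M}$.

Yurinskii's coupling \cite[Chapter 10]{Pol} states the following. A sum of independent centered vectors $\upsilon_i\in\R^d$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3z$ with probability at most $C\Lambda(1+|\log\Lambda|/d)$, where $\Lambda=dz^{-3}\sum\E|\upsilon_i|^3$. Also, centered Gaussian vectors with covariances $\Sigma,\Sigma'$ can be coupled within $(d\|\Sigma-\Sigma'\|_{\rm op})^{1/2}$ in $L^2$. By our choice of parameters, $N^{-1/2}\sum_{j\in I}\xi_j$ is therefore within $K^{-p-3}$ of an $N(0,K^{-1}\Cov\xi_0)$ vector, except with probability $K^{-p-3}$.

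Do this independently for the blocks in $(-TN,2N]$, leaving out the two blocks adjacent to $0$. Conditionally on each Gaussian vector, fill in the increments over $I/N$ of a Brownian motion $(B,B',W)$ in $\R^2\times C_0$ with the covariance of $(\epsilon_0,\zeta_0',\zeta_0)$. Use fresh randomness on the rest of the time axis. Put $a=\E\epsilon_0\zeta_0$, $b=\E\zeta_0'\zeta_0$ and $W^\circ=W-aB-bB'$. Then $B,B',W^\circ$ are independent.

\emph{Step 2: proof of (\ref{cS}).} At the points of $\mathcal X$ the bound follows from Step 1 and Lemma \ref{red}(a). The omitted block contributes $O(K^{-1/2}L)$ w.h.p.

Let $\osc(u)$ be the largest oscillation of $u$ on the closed cells into which $\mathcal X$ divides $\R$. Then $\osc(u)\le CT^{-\kappa/4}|u|_\kappa$. By Lemma \ref{red}(a), (\ref{Wdec}) and the H\"older continuity of $\mathbb B$, w.h.p.
\begin{equation}\label{osc}
\osc\Bigl(N^{-1/2}\sum_{i\le Nt}G_i^*\Bigr)+\osc(W(t))\le1/L,\qquad t\in\T .
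\end{equation}
For $x,y$ in the same cell, the martingale $\sum_{i\le Nt}(d_i(x)-d_i(y))$ has predictable variation at most $v=CN/T$. For bounded cells this holds because $F_\epsilon'$ is bounded. For the two half-lines it holds outside a single event of probability $C/T$, by Markov's inequality. Freedman's inequality \cite{Fr} bounds the probability of a deviation $z$ with predictable variation at most $v$ by $2\exp(-z^2/(2v+2z))$. For $z=\sqrt N/L$ this is at most $2\exp(-cT/L^2)$. A union bound over $N^{-1}\Z\cap[-N,N]$, followed by monotonicity as in Lemma \ref{red}(b), proves (\ref{cS}).

\emph{Step 3: proof of (\ref{cY}).} Put $k_s^N(u)=N^\beta c_{\lceil Ns\rceil-\lceil Nu\rceil}$, with $c_j=0$ for $j<0$. Then $r!N^{-\alpha_r}Y_{Nt,r}$ is the off-diagonal form in the variables $\epsilon_j/\sqrt N$ with kernel $\int_0^t(k_s^N)^{\otimes r}ds$. Let $\tilde k_s(u)=c_*T^\beta(\lceil Ts\rceil-\lceil Tu\rceil)^{-\beta}$ if $u>-T$ and $\lceil Ts\rceil>\lceil Tu\rceil$, and let $\tilde k_s(u)=0$ otherwise.

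For $0\le s\le2$, the functions $k_s,k_s^N,\tilde k_s$ are bounded by $C|s-u|^{-\beta}$. For small $\vartheta>0$, their differences are bounded by
\[
CT^{-\vartheta}\bigl(|s-u|^{-\beta-\vartheta}+|s-u|^{-\beta+\vartheta}\bigr).
\]
For $\beta'\in(1/2,1)$ we have $\int|s-u|^{-\beta'}|s'-u|^{-\beta'}du=C|s-s'|^{1-2\beta'}$. Hence the three resulting kernels are within $CT^{-\vartheta}$ of each other in $L^2(\R^r)$, provided that $rD+2\vartheta<1$.

Set the kernel $\int_0^t\tilde k_s^{\otimes r}ds$ to zero where two coordinates lie in the same rescaled block, or one lies in an omitted block. This changes it by at most $T^CK^{-1/2}$ in $L^2$. Up to these errors, $N^{-\alpha_r}Y_{Nt,r}$ and $Z_r(t)$ are the same multilinear polynomial, evaluated at the normalized block sums and at the increments of $B$ respectively. The polynomial has at most $(T+2)K$ variables and coefficients $O(T^r)$, and w.h.p.\ the absolute values of the increments add up to at most $K$. Step 1 and Chebyshev's inequality give (\ref{cY}).

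\emph{Step 4: proof of (\ref{cQ}).} The difference $\sum_{i=1}^n\tilde U_i-\sqrt\ell\sum_{j=1}^n\zeta_j'$ involves only indices $i$ within distance $m$ of $0$ or $n$, so its $L^2$ norm is $O(\sqrt{mL})$. By Step 1, $N^{-1/2}\sum_{i=1}^{Nt}\tilde U_i$ is therefore within $1/L$ of $\sqrt\ell B'(t)$ w.h.p. Put
\[
\tilde Q(t)=N^{-1/2}\sum_{i=1}^{Nt}(U_{i,p}-\tilde U_i),\qquad
Q(t)=\E\bigl(\tilde Q(t)\,\big|\,\epsilon_j,\ wN<|j|\le TN\bigr).
\]
The coefficients of $\sqrt N\tilde Q(t)$ are dominated by $A_{2N}$, where
\[
A_n(j_1,\dots,j_p)=\sum_{i=1}^n1_{\{\max_s(i-j_s)>m\}}\prod_{s=1}^p|c_{i-j_s}| .
\]
Since $\sum_{k>m}|c_kc_{k+h}|\le C(m+h)^{-D}$ and $pD=1$,
\[
\sum A_{3N}^2\le CN\sum_{h=0}^{3N}(m+h)^{-D}(1+h)^{-(p-1)D}\le CN\log L .
\]
The part of $\sum A_{2N}^2$ with $|j_1|\le wN$ is at most the part of $\sum A_{3N}^2$ with $|j_1-y|\le wN$, for every integer $y\in[0,N]$. Averaging over $c/w$ disjoint windows bounds it by $CwN\log L$. The part with $j_1<-TN$ is at most $CNT^{-D}$, by the last display with $TN$ in place of $m$. Thus $\E Q(t)^2\le C\log L$ and $\E(\tilde Q(t)-Q(t))^2\le Cw\log L$. Now $(*)$ gives (\ref{cQ}).

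Finally, the paths of $B,B',W^\circ$ on $[0,w]$ were built from innovations and auxiliary variables that enter neither $Q$ nor the other increments. These three paths are mutually independent. This proves the assertion about $B'(w)$.
\end{proof}

\subsection{Hitting probabilities}

We treat both statistics together, writing $\nu=1$ for known and $\nu=2$ for estimated mean. For $\nu=1$ let $V_{n,r}=Y_{n,r}$ and $V_r=Z_r$. For $\nu=2$ let
\[
V_{n,r}=Y_{n,r}-\frac{n\bar X_n^r}{r!},\qquad V_r(t)=Z_r(t)-\frac{Z_1(t)^r}{r!\,t^{r-1}} .
\]
When $\nu D<1$, put $V=V_\nu$, $\alpha=\alpha_\nu$ and
\[
(V',\alpha')=\begin{cases}(V_{\nu+1},\ \alpha_{\nu+1}),&(\nu+1)D<1,\\ (B'-B'(w),\ 1/2),&(\nu+1)D\ge1.\end{cases}
\]
In both cases $\alpha+\alpha'>1$.

We shall use Cameron--Martin shifts of a simple kind. For every compactly supported step function $e$ there is $g\in L^2(\R)$ with $\int k_s(u)g(u)\,du=e(s)$. Indeed, for $e=1_{(x,y]}$ take a multiple of $(u-x)_+^{\beta-1}-(u-y)_+^{\beta-1}$. Adding $\Gamma_e(t)=\int_0^tg$ to $B$ will be called \emph{shifting by $e$}. It transforms the increment $Z_r(I)$ over an interval $I$ into
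\begin{equation}\label{shift}
\sum_{j=0}^r\frac1{j!}\int_Ie^j\,dZ_{r-j},
\end{equation}
where the integrals are finite sums. For linearly independent $e_1,\dots,e_J$, Gaussian regression gives $B=B^\perp+\sum_j\xi_j\Gamma_{e_j}$, where $\xi$ is a nondegenerate Gaussian vector independent of $B^\perp$.

For the single function $1_{(-1,0]}$ we write this decomposition as
\begin{equation}\label{flat}
B=B^\flat+\xi_*\Gamma_* .
\end{equation}
By (\ref{shift}), the processes $Z_r$ on $[0,2]$ are functions of $B^\flat$. The corresponding $g$ has constant sign on $(0,\infty)$, so $c\le|\Gamma_*|\le C$ on $[1,2]$.

\begin{lem}\label{hit}
Assume $\nu D<1$.
\begin{itemize}
\item[(a)] The densities of $V(t)$ and of $(V(t),V'(t))$ are bounded uniformly in $t\in[1,2]$. The densities of their increments over $[s,t]\subset[1,2]$ are bounded by $C(t-s)^{-\alpha}$ and $C(t-s)^{-\alpha-\alpha'}$ respectively.
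\item[(b)] For all small $h=2^{-k}$, the following event has probability at least $ch^{\alpha+\alpha'-1}$: we have $\sup_{[1,2]}|B^\flat|\le C$, and there is $t\in h\Z\cap[1,2)$ with
\[
V(t)V(t+h)<0,\qquad |V'(t)|\le h^{\alpha'} .
\]
\end{itemize}
\end{lem}

\begin{proof}
For an interval $I$, let $e_I$ equal $2$ on the first third of $I$, $-1$ on the rest of $I$, and $0$ elsewhere. Then $\int e_I=0$ and $\int e_I^2=\int e_I^3=2|I|$.

(a) Suppose first that $3D<1$. Divide $(0,1]$ into seven equal intervals, use the corresponding functions $e_I$, and condition on $B^\perp$. This fixes $Z_1(1)$ and the increments of $Z_1$ outside $(0,1]$. By (\ref{shift}), up to additive constants,
\[
Z_2(1)=\sum_{j=1}^7\bigl(\xi_j^2/7+a_j\xi_j\bigr),\qquad
Z_3(1)=\sum_{j=1}^7\bigl(\xi_j^3/21+b_j\xi_j^2+b_j'\xi_j\bigr),
\]
with coefficients depending on $B^\perp$. The density of $\xi$ is at most a constant times a product of Gaussian densities. For an upper bound we may therefore take the $\xi_j$ independent.

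By van der Corput's lemma \cite[Chapter VIII]{Stein}, summed over unit intervals, a fixed Gaussian variable $\xi$ satisfies
\[
\bigl|\E e^{{\rm i}(y_3\xi^3+y_2\xi^2+y_1\xi)}\bigr|\le C(1+|y_3|+|y_2|)^{-1/3}.
\]
So the characteristic function of $(Z_2(1),Z_3(1))$ at $(u,v)$ is bounded by
\[
C\prod_{j=1}^7(1+|v|+|u/7+b_jv|)^{-1/3}.
\]
By H\"older's inequality, its integral over $\R^2$ is bounded independently of the $b_j$.

Scaling now shows that $(Z_2(I),Z_3(I))$ has conditional density at most $C|I|^{-\alpha_2-\alpha_3}$, given $Z_1(I)$ and the increments of $Z_1$ outside $I$. If $2D<1$, the same argument with $v=0$ bounds the conditional density of $Z_2(I)$ by $C|I|^{-\alpha_2}$. Since $Z_1$ is Gaussian and $B'$ is independent of $B$, all cases of (a) follow.

(b) We first show that the starting point $(V(1),V'(1))$ can be moved across a neighbourhood of the origin without changing the later increments.

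Suppose $(\nu+1)D<1$. The variable $A=Z_2(1)-Z_1(1)^2/2$ has negative mean, so $\Prob(A<0)>0$. Let $I_1,I_2\subset(0,1]$ be disjoint intervals of length $z$. If $\nu=2$, take $e_j=z^{-1/2}e_{I_j}$. By (\ref{shift}), shifting by $x_1e_1+x_2e_2$ turns $(V_2(1),z^{1/2}V_3(1))$ into a polynomial map of $x$. Since $\alpha_1>1/2$, its coefficients converge in probability, as $z\to0$, to those of
\[
\bigl(A+x_1^2+x_2^2,\ (x_1^3+x_2^3)/3\bigr).
\]
If $\nu=1$, take $e_1=1_{(0,1]}$ and $e_2=z^{-1/2}e_{I_2}$. The limit for $(Z_1(1),Z_2(1))$ is then
\[
\bigl(Z_1(1)+x_1,\ A+(Z_1(1)+x_1)^2/2+x_2^2\bigr).
\]
On $\{A<0\}$, each limit map has a zero at which its derivative is onto. Such zeros persist under small perturbations. Hence, for a fixed small $z$ and with positive probability over $B^\perp$, the map $\xi\mapsto(V(1),V'(1))$ has such a zero.

If $(\nu+1)D\ge1$, apply this argument to the first coordinate only, using just $e_1$ when $\nu=1$. In this case $V'(1)$ is an independent Gaussian variable with variance $1-w$.

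In every case, the processes $v=V-V(1)$ and $v'=V'-V'(1)$ on $[1,2]$ are measurable with respect to the $\sigma$-field $\mathcal G$ generated by $B^\perp$ and the increments of $B'$ after time $1$. For $\nu=2$ this uses $\int e_j=0$. Given $B^\perp$, the quantity $\sup_{[1,2]}|B^\flat|$ is bounded when $\xi$ is bounded. By the implicit function theorem, there are constants $c_1,C_1$ and an event $\Omega_0\in\mathcal G$ of probability $p_0>0$ on which
\begin{equation}\label{minor}
\Prob\Bigl((V(1),V'(1))\in\mathcal R,\ \sup_{[1,2]}|B^\flat|\le C_1\,\Big|\,\mathcal G\Bigr)\ge c_1|\mathcal R|
\end{equation}
for all Borel sets $\mathcal R\subset[-c_1,c_1]^2$.

Fix a power of two $s_0<1$ such that $|v|+|v'|\le c_1/2$ on $[1,1+s_0]$, except with probability $p_0/4$. Let $J=s_0/h$ and $t_j=1+jh$. Call $j\in\{0,\dots,J-1\}$ good if $|v(t_{j+1})-v(t_j)|>c_2h^\alpha$. By (a) and Markov's inequality, for small $c_2$ at least $J/2$ indices are good, except with probability $p_0/4$.

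For good $j$, let $\mathcal R_j$ be the rectangle of points $(y,y')$ such that $y$ lies strictly between $-v(t_j)$ and $-v(t_{j+1})$, and
\[
|y+v(t_j)|<c_2h^\alpha,\qquad |y'+v'(t_j)|\le h^{\alpha'} .
\]
If $(V(1),V'(1))\in\mathcal R_j$, then $t=t_j$ has the required properties. By (a), for $j\ne k$ the probability that both indices are good and $\mathcal R_j$ meets $\mathcal R_k$ is at most $C|j-k|^{-\alpha-\alpha'}$. This is summable. So there are at most $CJ$ intersecting pairs, except with probability $p_0/4$. On a part of $\Omega_0$ of probability at least $p_0/4$, the Cauchy--Schwarz inequality gives
\[
\Bigl|\bigcup_j\mathcal R_j\Bigr|\ge\frac{(\sum_j|\mathcal R_j|)^2}{\sum_{j,k}|\mathcal R_j\cap\mathcal R_k|}\ge cJh^{\alpha+\alpha'} .
\]
It remains to apply (\ref{minor}).
\end{proof}

\subsection{Steps common to both theorems}\label{common}

By (\ref{Ymom}), Lemma \ref{red}(b), (\ref{cS}) and Markov's inequality, the following bounds hold w.h.p., for all $n,n'\in[N,2N]$, all $1\le r\le p$ and all powers of two $h\in[\delta,1]$:
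\begin{gather}
\|S_n\|\le C\sqrt NL^\eta,\qquad |Y_{n,1}|\le N^{\alpha_1}L^{\eta/p},\qquad |Y_{n,r}|\le N^{\alpha_r}L,\label{size}\\
\|S_n-S_{n'}\|\le\sqrt N/L\quad\mbox{if }|n-n'|\le\delta N,\label{Sosc}\\
|V_{n,r}-V_{n',r}|\le C(hN)^{\alpha_r}L^\eta\quad\mbox{if }|n-n'|\le hN,\label{Vosc}\\
|V_{n+1,r}-V_{n,r}|\le N^{1/4}.\label{step}
\end{gather}
If $rD=1$, the right side of (\ref{Vosc}) carries an extra factor $\sqrt L$. By (\ref{cY}), we also have
\begin{equation}\label{cV}
|N^{-\alpha_r}V_{Nt,r}-V_r(t)|\le L^{-9},\qquad t\in\T,\ rD<1 .
\end{equation}
If $\nu=2$ and $pD=1$, subtract $Z_1(t)^p/(p!\,t^{p-1})$ from $Q(t)$. Then (\ref{cQ}) holds with $V_{Nt,p}$ in place of $Y_{Nt,p}$ for both values of $\nu$, and the independence of $B'(w)$ is unaffected. By the Borel--Cantelli lemma, we may assume all high probability bounds from now on.

\medskip
\noindent\emph{Consequences of a small distance.} Suppose that $n\in[N,2N]$ and $n\Delta_n(\theta)\le\rho\le N^{\alpha_1}$, where $\theta=0$ if $\nu=1$ and $\theta$ is arbitrary if $\nu=2$. By (\ref{size}), $\|F(\cdot-\theta)-F\|\le CN^{-D/2}L$, and so $|\theta|\le CN^{-D/2}L$. Hence $n|\theta|^{p+1}=o(\sqrt N/L)$. Taylor's formula gives
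\begin{equation}\label{near}
\Bigl\|S_n+\sum_{r=1}^p(-1)^rF^{(r)}\Bigl(Y_{n,r}-\frac{n\theta^r}{r!}\Bigr)\Bigr\|\le\rho+\sqrt N/L .
\end{equation}
By linear independence, every coefficient in this sum is $O(\rho+\sqrt NL^\eta)$. The first coefficient is $n(\bar X_n-\theta)$, so for $\nu=2$ we may replace $\theta$ by $\bar X_n$ in the others. Therefore
\begin{equation}\label{coef}
|V_{n,r}|\le C(\rho+\sqrt NL^\eta),\qquad \nu\le r\le p .
\end{equation}

\noindent\emph{Producing a small distance.} Let $E_n=n(H_n-F)$ for $\nu=1$, and $E_n=n(H_n-F(\cdot-\bar X_n))$ for $\nu=2$. The same expansion gives, uniformly in $x$,
\begin{equation}\label{exp}
E_n=S_n+\sum_{r=\nu}^p(-1)^rF^{(r)}V_{n,r}+O(\sqrt N/L).
\end{equation}
If $\nu D<1$, Lemma \ref{hit}(a) shows that w.h.p.\ $|V(t)|>L^{-8}$ for all $t\in\T$. By (\ref{cV}) and (\ref{step}), for $s<t$ in $\T$,
\begin{equation}\label{cross}
V(s)V(t)<0\ \Longrightarrow\ |V_{n,\nu}|\le N^{1/4}\mbox{ for some }n\in[Ns,Nt].
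\end{equation}

We shall construct events $\mathcal A_N$, determined by the processes of Proposition \ref{coup}, such that
\begin{equation}\label{BC}
\Prob(\mathcal A_N)\ge L^{-1+\eta}.
\end{equation}
Infinitely many of them then occur almost surely. To see this, take $N_k=2^{\lfloor k^{1+\eta}\rfloor}$. The ratio $N_{k+1}/N_k$ grows faster than any power of $\log N_k$, so the $\mathcal A_{N_k}$ are independent for large $k$. Their probabilities are at least $ck^{-1+\eta^2}$.

\medskip
\noindent\emph{$M$-estimators.} Let $\nu=2$ and $\Psi(u)=\E\psi(X_0-u)$. There are almost surely no ties, so integration by parts gives
\begin{equation}\label{Mid}
\sum_{i=1}^n\psi(X_i-\theta)=n\Psi(\theta-\bar X_n)-\int E_n(x+\theta)\,d\psi(x)+O(1).
\end{equation}
The left side is monotone in $\theta$, while $\Psi(0)=0$ and $\Psi'(0)<0$. Hence
\begin{equation}\label{Mcrude}
n|M_n-\bar X_n|\le C(\|E_n\|+1)
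\end{equation}
whenever $(\|E_n\|+1)/n$ is small enough.

\subsection{Proof of Theorem \ref{small}}

Here $(\nu+1)D<1$. A calculation gives
\[
\gamma_\nu=\frac{\alpha'}{\alpha+\alpha'-1},\qquad \alpha+\alpha'-1>\frac16 ,
\]
and the power of $n$ in the theorem is $n^{1-\alpha'}$. It suffices to consider $\gamma$ close to $\gamma_\nu$. Choose a power of two $h$ with $h^{\alpha'}\asymp L^{-\gamma}$. Then $h\ge\delta$ and $h^{\alpha+\alpha'-1}\asymp L^{-\gamma/\gamma_\nu}$.

Let $\gamma>\gamma_\nu$. Suppose that $n\Delta_n(\theta)\le N^{\alpha'}L^{-\gamma}$ for some $n\in[N,2N]$ and some $\theta$ as in Section \ref{common}. By (\ref{coef}), (\ref{Vosc}) and (\ref{cV}), the point $t\in h\Z\cap[1,2]$ nearest to $n/N$ satisfies
\[
|V(t)|\le Ch^\alpha L^\eta,\qquad |V'(t)|\le Ch^{\alpha'}L^\eta .
\]
By Lemma \ref{hit}(a), such a point exists with probability at most $CL^{2\eta-\gamma/\gamma_\nu}$. For small $\eta$ this is summable over $N$. So the lower limit is positive for every $\gamma>\gamma_\nu$, and hence infinite for every such $\gamma$.

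Let $\gamma<\gamma_\nu$. For small $\eta$, the event $\mathcal A_N$ of Lemma \ref{hit}(b) satisfies (\ref{BC}). On this event, (\ref{cross}), (\ref{cV}) and (\ref{Vosc}) provide $n\in[N,2N]$ with
\[
|V_{n,\nu}|\le N^{1/4},\qquad |V_{n,\nu+1}|\le CN^{\alpha'}L^{\eta-\gamma}.
\]
By (\ref{size}), the other terms in (\ref{exp}) are smaller by a power of $N$. Thus $\|E_n\|\le Cn^{\alpha'}(\log n)^{\eta-\gamma}$ infinitely often. Let $\gamma\uparrow\gamma_\nu$ and $\eta\downarrow0$. This proves the theorem for the known mean and the sample mean. The case of $M_n$ follows from (\ref{Mcrude}), since $f$ is bounded.\qed

\subsection{Proof of Theorem \ref{big}}

Now $(\nu+1)D\ge1$. Put $\chi=\alpha_\nu-1/2$ if $(\nu+1)D=1$, and $\chi=0$ otherwise. Thus $\chi=1/4$ for $\nu=1$, $\beta=3/4$, and $\chi=1/6$ for $\nu=2$, $\beta=2/3$. We must show that the lower limit equals the number $\lambda_*>0$ defined by
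\[
\chi+\frac{\pi^2}{8\lambda_*^2}=1 .
\]

\noindent\emph{Lower bound.} Let $0<\lambda<\lambda'<\lambda_*$. Take a power of two $h$, with $h\asymp L^{-\eta}$ if $\chi=0$ and $h\asymp L^{-1}$ if $\chi>0$. Suppose that $n\Delta_n(\theta)\le\lambda\sqrt{n/\log L}$ for some $n\in[N,2N]$ and some $\theta$ as in Section \ref{common}. Let $t\in h\Z\cap[1,2]$ be nearest to $n/N$. By (\ref{cS}), (\ref{Sosc}) and $(*)$ applied to the increments of $W$,
\[
\|N^{-1/2}S_n-W(t)\|\le C/L+h^{1/2}L^{\eta/4}=o\bigl((\log L)^{-1/2}\bigr).
\]
Let $\mathcal E$ be the span of $F',\dots,F^{(p)},a,b$. Then (\ref{near}) implies
\[
\dist(W^\circ(t),\mathcal E)=\dist(W(t),\mathcal E)\le\lambda'\sqrt{t/\log L}.
\]
For fixed $t$, this event has probability $L^{-\pi^2/(8\lambda'^2)+o(1)}$ by Lemma \ref{ball}.

If $\chi>0$, then $p=\nu+1$. In this case (\ref{coef}), (\ref{Vosc}), (\ref{cV}) and (\ref{cQ}) give in addition
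\[
|V(t)|\le CL^{\eta-\alpha},\qquad |B'(t)|\le CL^{\eta-1/2}.
\]
The processes $V$, $B'$ and $W^\circ$ are independent. Use Lemma \ref{hit}(a) and sum over the $O(1/h)$ values of $t$. Whether or not $\chi>0$, the total probability is at most
\[
L^{-\chi-\pi^2/(8\lambda'^2)+2\eta+o(1)} .
\]
For small $\eta$ this is summable over $N$. Since $\log L\sim\log\log n$, the lower limit is at least $\lambda_*$.

\medskip
\noindent\emph{Upper bound.} Let $\lambda>\lambda_*$ and $\tau=1/\log L$. We build $\mathcal A_N$ in four steps.

\emph{Step 1.} Using only $B^\flat$ and $(B'(t)-B'(w))_{t\ge w}$, we select a time $\hat t\in\T\setminus\{2\}$, on an event of probability at least $cL^{-\chi}$, such that $|B^\flat(\hat t)|\le C$ and
\begin{align*}
V(\hat t)V(\hat t+\delta)&<0&&\mbox{if }\nu D<1,\\
|B'(\hat t)-B'(w)|&\le L^{\eta-1/2}&&\mbox{if }pD=1 .
\end{align*}
By $(*)$, w.h.p.\ $|B'(s)-B'(t)|\le|s-t|^{1/2}L^{\eta/2}$ for all $s,t\in\T$. There are four cases.
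\begin{itemize}
\item If $\chi>0$, apply Lemma \ref{hit}(b) with $h\asymp1/L$, and locate a sign change of $V$ on the finer grid $\T\cap[t,t+h]$.
\item If $\chi=0$ and $\nu D<1$, then $pD<1$. Proceed in the same way with a fixed $h$.
\item If $\nu D=1$, choose a sign change of $B'-B'(w)$ on $\T$. One exists with probability at least $c$, independently of $B^\flat$.
\item If $\nu D>1$, then $p=1$ and $pD<1$. Take $\hat t=1$.
\end{itemize}

\emph{Step 2.} We require $|B(\hat t)|\le\tau$. The variable $\xi_*$ in (\ref{flat}) has not been used, so this has conditional probability at least $c\tau$.

\emph{Step 3.} We require
\begin{equation}\label{sb}
\|W^\circ(\hat t)\|\le\lambda\sqrt{\hat t/\log L},\qquad \Bigl|\int W^\circ(\hat t)\,d\psi\Bigr|\le\tau ,
\end{equation}
where the second condition is needed only for $M_n$. The process $W^\circ$ is independent of $(B,B')$, and its covariance is dominated by that of $W$. By the Khatri--\v{S}id\'ak and Anderson inequalities and Lemma \ref{ball}, the conditional probability of (\ref{sb}) is at least $c\tau L^{-\pi^2/(8\lambda^2)+o(1)}$.

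\emph{Step 4.} This step is needed only if $pD=1$. Remove the event that $\max_{\T}|Q|>CL^\eta$. Its probability $O(L^{-2})$ is negligible compared with the probability obtained so far. Then require
\[
|\sqrt\ell B'(\hat t)+Q(\hat t)|\le\tau .
\]
The variable $\sqrt\ell B'(w)$ is independent of $Q$ and of everything used in Steps 1--3, and its standard deviation is of order $L^\eta$. It has to fall in a given interval of length $2\tau$ at distance $O(L^\eta)$ from the origin. The conditional probability of this is at least $c\tau L^{-\eta}$. On the resulting event, $|B'(\hat t)|\le CL^{\eta-1/2}\le\tau$.

Altogether,
\[
\Prob(\mathcal A_N)\ge L^{-\chi-\pi^2/(8\lambda^2)-\eta+o(1)},
\]
which gives (\ref{BC}) for small $\eta$. On $\mathcal A_N$, choose $n\in[N\hat t,N(\hat t+\delta)]$ by (\ref{cross}) if $\nu D<1$, and let $n=N\hat t$ otherwise.

The sum in (\ref{exp}) has at most one term with $rD<1$, namely $r=\nu$, and this term is $O(N^{1/4})$. A term with $rD=1$ is $O(\tau\sqrt N)$, by Step 4, (\ref{cQ}) and (\ref{Vosc}) with $h=\delta$. By (\ref{cS}), (\ref{Sosc}) and Steps 2 and 4,
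\begin{equation}\label{final}
\|N^{-1/2}E_n-W(\hat t)\|+\|W(\hat t)-W^\circ(\hat t)\|\le C\tau .
\end{equation}
Since $\tau=o((\log L)^{-1/2})$, (\ref{sb}) gives $\|E_n\|\le(\lambda+o(1))\sqrt{n/\log\log n}$. This happens infinitely often, which proves the theorem for the known mean and the sample mean.

Finally, consider $M_n$ at the same times $n$. By (\ref{final}), (\ref{osc}) and the second condition in (\ref{sb}), the integral in (\ref{Mid}) is $O(\tau\sqrt N)$ uniformly in $|\theta|\le1/T$. As $\bar X_n=o(1/T)$, the left side of (\ref{Mid}) has opposite signs at $\theta=\bar X_n\pm C\tau/\sqrt N$ when $C$ is large. Hence $\Delta_n(M_n)\le\Delta_n(\bar X_n)+C\tau/\sqrt N$, and the same upper bound follows.\qed

\end{document}
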